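# What Does Inductive Inference Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A scientist has sorted her candidate theories into nested levels. If told that the truth lies in level $d$, she could predict with at most $d$ errors. How many errors must she make when nobody tells her? Lu (2024) proved that hypothesis-wise error bounds exist exactly for classes that admit such a hierarchy, and gave a bound quadratic in $d$. We show that the worst-case answer is
$$2d+\sqrt{2d\ln d}+o(\sqrt d)$$
for deterministic learners, and half of this for randomized learners. More generally, we find the first two terms whenever level $n$ has Littlestone dimension $\lfloor n^p\rfloor$ with $p\ge1$. The second term has a phase transition at $p=2$. The main contribution is the lower bound, which holds for a single chain of finite binary classes. Its proof forces a deterministic learner to face an almost random label sequence, while keeping the dimension of every level under control.

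## 1 Introduction

Occam's razor advises us to try simple theories first, and to move to richer ones when the simple ones fail. This advice has a cost, because the errors spent on refuting simple theories may teach us nothing about the true one.

When simplicity means description length, the cost is negligible. If level $d$ contains at most $2^d$ hypotheses, a weighted vote among the surviving hypotheses makes at most $d+2\log_2(d+1)$ errors on it, for all $d$ at once.

For general hypothesis classes, the relevant measure is the Littlestone dimension. Lu (2024) showed that a class can be learned with a finite error bound $m(h)$ for each target $h$ if and only if it is a countable union of classes $\mathcal H_n$ of finite Littlestone dimension $d_n$. The two directions of the proof are quantitatively far apart. A learner yields the nested classes $\{h:m(h)\le n\}$, with $d_n\le n$. In the other direction, the classes yield a learner with bound $(d_n+n)^2$. Lu also points to a trade-off between $d_n$ and $n$: a finer decomposition lowers the first and raises the second.

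**We ask how many errors are forced by not knowing the level of the truth, and how this number depends on the fineness of the hierarchy.**

Call $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ a *$(d_n)$-chain* if $\mathrm{Ldim}(\mathcal H_n)\le d_n$ for every $n$. Write $M_A(\mathcal H_n)$ for the worst-case expected number of errors of a learner $A$ on targets in $\mathcal H_n$.

**Theorem 1.** *Fix a real $p\ge1$, and put*
$$d_n=\lfloor n^p\rfloor,\qquad a=\min\{1/p,\,1/2\},\qquad F(d)=2d+2\sqrt{a\,d\ln d}.$$

1. *Every $(d_n)$-chain has a deterministic learner $A$ and a randomized learner $A'$ with*
$$M_A(\mathcal H_n)\le F(d_n)+o(\sqrt{d_n}),\qquad M_{A'}(\mathcal H_n)\le \tfrac12F(d_n)+o(\sqrt{d_n}).$$
2. *There is a $(d_n)$-chain of finite classes on a countable domain such that, for every deterministic $A$ and every randomized $A'$, each of*
$$M_A(\mathcal H_n)\ge F(d_n)-o(\sqrt{d_n}),\qquad M_{A'}(\mathcal H_n)\ge \tfrac12F(d_n)-o(\sqrt{d_n})$$
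*holds for infinitely many $n$.*

*The error terms depend only on $p$.*

The case $p=1$ is the sharp quantitative form of Lu's characterization. Every deterministic error bound $m$ satisfies $\mathrm{Ldim}\{h:m(h)\le d\}\le d$ for all $d$. Conversely, whenever a function $m$ satisfies these inequalities, the bound $2m+\sqrt{2m\ln m}+o(\sqrt m)$ is achievable, and neither constant can be lowered.

For general $p$, up to $o(\sqrt{d_n})$,
$$F(d_n)=2d_n+2\sqrt{d_n\ln\min\{n,\sqrt{d_n}\}}.$$
So the index $n$ is a real cost until it reaches $\sqrt{d_n}$, and further refinement is free at this precision.

"Infinitely many $n$" cannot be replaced by "all large $n$". Trying the levels of a sufficiently sparse subsequence in turn costs $d_n+o(\sqrt{d_n})$ errors along that subsequence. Section 6 shows that this simple strategy has the optimal deterministic ratio when the dimensions grow geometrically with base at least two.

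### 1.1 Our Approach

Nesting is the main obstacle to a lower bound. The usual way to show that several classes are hard to learn together is to show that their union has large dimension. In a chain, the union of the first $n$ classes has dimension at most $d_n$. The difficulty must therefore come from a conflict between levels, and every hard hypothesis placed in one level must also fit in all later ones.

Our construction has three parts.

- **A random chain.** We intersect Hamming balls with random centers and well-separated radii. Almost every label sequence has an unexpectedly long prefix that is realized in some level. This handles randomized learners. The property also survives changing $\sqrt d\,\mathrm{polylog}(d)$ labels.
- **A few tests.** Against a deterministic learner, the labels must be the opposites of its predictions, and these need not look random. We build $O(\log d)$ predictors such that any sequence far from the typical set gives one of them a large advantage.
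- **An amplifier.** For each predictor we add $O(\log d)$ higher levels. At each of them, Learner either exceeds its error bound or lets the excess advantage double. The latter cannot go on for long.

### 1.2 Related Works

**Inductive inference.** Prediction by weighting a countable class goes back to Solomonoff (1964) and Barzdin and Freivalds (1972). The non-uniform online model and its characterization are due to Lu (2024). Lu (2026) characterizes the weaker notion of consistency, which has no numerical error bounds.

**Expert advice and unions.** Treating the optimal learner for each class as an expert improves Lu's bound to $2d_n+O(\sqrt{d_n\ln(n+1)}+\ln(n+1))$ by standard methods (Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 1997; Gaillard et al., 2014). Our deterministic upper bound is a tuned instance of these methods.

On the lower-bound side, Cesa-Bianchi et al. (1996) show that binomial weights is nearly optimal when the error budget is small compared with the number of experts. Alon et al. (2020) show that the union of two classes of dimensions $d$ and $d'$ can have dimension $d+d'+1$. These results concern one uniform bound for a union, and for a chain that bound is at most $d_n$. To our knowledge, even the necessity of the leading factor two for chains is new.

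**Adaptive guarantees.** Koolen (2013) studies trade-offs between regrets to different experts. Foster et al. (2015) study achievable adaptive regret bounds through offset sequential complexities. Marinov and Zimmert (2021) prove lower bounds for nested model selection under bandit feedback. Filmus et al. (2023) characterize randomized error bounds by the average depth of shattered trees, and give upper bounds for adapting to an unknown number of corrupted labels. Our randomized upper bound uses their tree argument, with a penalty at each leaf in the spirit of Foster et al.

## 2 Setup

### 2.1 Non-uniform Online Learning

Hypotheses are functions from a domain $\mathcal X$ to $\{\pm1\}$. Nature fixes a target $h$. In round $t$, Learner sees $x_t$, outputs $\hat y_t\in[-1,1]$, and then sees $y_t=h(x_t)$. Its error is $(1-\hat y_ty_t)/2$, the probability that a random sign with mean $\hat y_t$ is wrong.

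A learner is any function of the history and the current point, defined on all histories. It is *deterministic* if its outputs lie in $\{\pm1\}$. We put
$$M_A(\mathcal H)=\sup_{h\in\mathcal H}\ \sup_{x_1,x_2,\dots}\ \sum_t\frac{1-\hat y_t\,h(x_t)}2 .$$

We use the Littlestone dimension only through the following fact.

**Lemma 2** (Littlestone, 1988). *For nonempty $\mathcal H$, $\mathrm{Ldim}(\mathcal H)$ is the minimum of $M_A(\mathcal H)$ over deterministic learners. When finite, it is attained by the Standard Optimal Algorithm (SOA).*

The empty class has dimension $-1$. We write $[T]=\{1,\dots,T\}$, and $\mathrm{dist}$ denotes Hamming distance. In Sections 3–5, $p,a,F,d_n$ are as in Theorem 1, and implicit constants may depend on $p$. Consecutive elements of $\mathcal D=\{d_n:n\ge1\}$ near $x$ differ by $O(x^{1-1/p})$.

### 2.2 Building Chains from Gadgets

**Definition 3** (Gadget). A gadget is a finite increasing sequence of classes on a finite domain. The classes are assigned increasing *levels* from $\{d_n\}$, and a class of level $d$ has Littlestone dimension at most $d-1$.

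**Lemma 4.** *Take a sequence of gadgets on disjoint domains whose least levels tend to infinity. Extend every hypothesis by $+1$ outside its own gadget. Let $\mathcal H_n$ consist of the constant $+1$ function and all members of gadget classes of level at most $d_n$. Then $(\mathcal H_n)$ is a $(d_n)$-chain of finite classes.*

*Proof.* The classes are clearly finite and nested. To learn $\mathcal H_n$, predict $+1$ until the first error, which identifies the target's gadget. Then run SOA for that gadget's largest class of level at most $d_n$. This makes at most $1+(d_n-1)$ errors. ∎

## 3 Non-uniform Guarantees for Chains

Nesting lets us round the level of the target upward, so we first discard levels that are close together.

Fix a large constant $k_0$. For $k\ge k_0$, say that $n$ has *scale* $k$ if $d_n\in[2^k,2^{k+1})$. Cut this range into $\lceil k2^{k/2}\rceil$ equal intervals. In each interval that meets $\mathcal D$, *keep* the index of the largest level. The number of kept indices of scale $k$ is at most
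$$\min\{\lceil k2^{k/2}\rceil,\ 2^{(k+1)/p}\}\le 2k\,2^{ak}.$$
Every $\mathcal H_n$ lies in a kept class $\mathcal H_{n'}$ with $d_{n'}=d_n+o(\sqrt{d_n})$.

For a kept $n$ of scale $k$, define
$$\ell_k=\ln(2k^32^{ak}),\qquad w_n=e^{-\ell_k},\qquad \eta_n=\sqrt{\ell_k/d_n},\qquad B_n=d_n+\frac{\ell_k-d_n\ln(1-\eta_n)}{\ln(1+\eta_n)}.$$
We choose $k_0\ge2$ so that $\ell_k\le k$ and $\eta_n\le1/2$. The weights of scale $k$ sum to at most $k^{-2}$, so all weights sum to at most one. Since $\ell_k=a\ln d_n+O(\ln\ln d_n)$, Taylor expansion gives
$$B_n=2d_n+2\sqrt{d_n\ell_k}+O(\ell_k)=F(d_n)+o(\sqrt{d_n}).\tag{1}$$

Let $v_{n,t}$ be the prediction of SOA for $\mathcal H_n$ in round $t$. If the target lies in $\mathcal H_n$, this prediction is wrong at most $d_n$ times. Hence, for any set $Q$ of $\tau$ rounds,
$$w_n\prod_{t\in Q}(1+\eta_nv_{n,t}y_t)\ \ge\ w_n(1+\eta_n)^{\tau-d_n}(1-\eta_n)^{d_n}=(1+\eta_n)^{\tau-B_n}.\tag{2}$$

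> **Algorithm 1: Weighted majority with one learning rate per level**
>
> 1. Set $W_n=w_n$ for every kept $n$.
> 2. In round $t$, predict the sign of $\sum_nW_n\eta_nv_{n,t}$, breaking ties arbitrarily.
> 3. After an error, multiply each $W_n$ by $1+\eta_nv_{n,t}y_t$.

**Proposition 5.** *Algorithm 1 makes at most $F(d_n)+o(\sqrt{d_n})$ errors on $\mathcal H_n$.*

*Proof.* On an error, $y_t\sum_nW_n\eta_nv_{n,t}\le0$. The total weight therefore never exceeds one. Apply (2) to the rounds in which the algorithm has erred so far. It shows that there are at most $B_n$ errors on a kept class $\mathcal H_n$. Rounding upward and (1) finish the proof. ∎

**Proposition 6.** *Some randomized learner makes at most $\frac12F(d_n)+o(\sqrt{d_n})$ expected errors on $\mathcal H_n$.*

The proof is in Appendix A.1. Together, these propositions give part 1 of Theorem 1.

## 4 A Lower Bound for Randomized Learners

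In this section and the next, $N$ is a sufficiently large integer, and
$$L=\ln N,\qquad g=\lceil\sqrt N\,L^3\rceil .$$
Given lengths $s_1<\dots<s_r=T$ and $z\in\{\pm1\}^T$, let $z^{[i]}$ agree with $z$ on $[s_i]$ and equal $+1$ afterwards.

**Lemma 7** (Random chain). *There are a gadget $\mathcal B_1\subseteq\dots\subseteq\mathcal B_r$ on $[T]$ with levels $D_1,\dots,D_r\in[N,2N]$, lengths $s_1<\dots<s_r=T$, and a set $Y\subseteq\{\pm1\}^T$ such that:*

1. *$2N\le T\le5N$, and $s_i\ge F(D_i)-o(\sqrt N)$ uniformly in $i$;*
2. *$Y$ has density at least $1-N^{-2}$;*
3. *if $\mathrm{dist}(z,Y)\le g+2$, then $z^{[i]}\in\mathcal B_i$ for some $i$.*

*Proof.* **The classes.** Greedily choose $D_0<D_1<\dots<D_r$ in $\mathcal D\cap[N,2N]$ with gaps at least $\sqrt NL^4$. The gaps are $O(N^{1-a}L^4)$, so $N^a/L^5\le r\le N$. For $0\le i\le r$, put
$$\ell=aL-17\ln L,\qquad b_i=\lfloor2\sqrt{D_i\ell}\rfloor,\qquad s_i=2D_i+b_i .$$
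Then $F(D_i)-s_i=O(\sqrt{N/L}\,\ln L)$, and property 1 follows.

Choose independent centers $v_1,\dots,v_r\in\{\pm1\}^T$, where $v_i$ is uniform on $[s_{i-1}]$ and equals $+1$ afterwards. Define
$$\mathcal B_i=\{h:\ \mathrm{dist}(h,v_j)\le D_j-1\text{ for every }j\ge i\}.$$
These classes are nested. Predicting with $v_i$ on new points, and from memory on repeated points, shows that $\mathrm{Ldim}(\mathcal B_i)\le D_i-1$.

**Typical sequences.** Draw $y\in\{\pm1\}^T$ uniformly and independently of the centers. For $1\le i\le r$ and $s\le s_i$, let $\xi_{i,s}=v_i(s)y_s$. For each $s$, at most one of the signs $v_i(s)$ occurring here is non-random. Hence all the $\xi_{i,s}$ are independent uniform signs.

Put $X_i=\sum_{s\le s_i}\xi_{i,s}$ and $\theta=\sqrt N/L$. Call $i$ *high* if $b_i+\theta\le X_i\le b_i+2\theta$.

A sum of $s$ independent signs equals $x$ with probability $(1+o(1))\sqrt{2/(\pi s)}\,e^{-x^2/(2s)}$, uniformly over $|x|\le s^{0.6}$ with $x\equiv s\pmod 2$ (Feller, 1968, Chapter VII). Here $(b_i+2\theta)^2/(2s_i)\le\ell+o(1)$. So each index is high, independently of the others, with probability
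$$\Omega(e^{-\ell}/L)=\Omega(N^{-a}L^{16}).$$

We claim that the following hold together with probability $1-e^{-\Omega(L^2)}$.

- **(a)** At least $\kappa=\lceil L^{10}\rceil$ indices are high. Let $S$ be the first $\kappa$ of them.
- **(b)** For every $s\le T$, we have $\sum_{i\in S:\,s_i\ge s}\xi_{i,s}\le\kappa/(10L^4)$.
- **(c)** For all $1\le i<j\le r$, we have $\mathrm{dist}(y^{[i]},v_j)\le s_{j-1}/2+\sqrt NL$.

The expected number of high indices is $\Omega(L^{11})$, so Chernoff's inequality gives (a).

For (b), condition on values of $X_1,\dots,X_r$ that satisfy (a). This fixes $S$ and leaves the rows $(\xi_{i,s})_s$ independent. By symmetry, for $i\in S$ the sign $\xi_{i,s}$ has mean $X_i/s_i=O(\sqrt{L/N})$. By Hoeffding's inequality, a given $s$ violates (b) with probability at most $\exp(-\kappa/(800L^8))$.

For (c), both strings equal $+1$ beyond $s_{j-1}$. Up to $s_{j-1}$, the center $v_j$ is uniform and independent of $y$. The distance is therefore binomial with parameters $s_{j-1}$ and $1/2$, and it exceeds the bound with probability at most $e^{-2L^2/5}$.

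A union bound over $O(N^2)$ events proves the claim. By averaging, we can fix the centers so that the set $Y$ of strings satisfying (a)–(c) has density at least $1-N^{-2}$.

**Robustness.** Suppose $z$ differs from some $y\in Y$ on a set $R$ of at most $g+2$ coordinates. Let
$$X_i'=\sum_{s\le s_i}v_i(s)z_s=X_i-2\sum_{s\in R,\ s\le s_i}\xi_{i,s}.$$
By (a) and (b),
$$\frac1\kappa\sum_{i\in S}(X_i'-b_i)\ \ge\ \theta-\frac{2(g+2)}{10L^4}\ \ge\ 2 .$$
Choose $i\in S$ with $X_i'\ge b_i+2$. Then
$$\mathrm{dist}(z^{[i]},v_i)=(s_i-X_i')/2\le D_i-1.$$
For $j>i$, property (c) and the gap between levels give
$$\mathrm{dist}(z^{[i]},v_j)\le D_{j-1}+b_{j-1}/2+\sqrt NL+g+2\le D_j-1 .$$
Thus $z^{[i]}\in\mathcal B_i$. ∎

**Corollary 8.** *For every learner $A$, there is an $i$ with $M_A(\mathcal B_i)\ge s_i/2-1\ge\frac12F(D_i)-o(\sqrt N)$.*

*Proof.* Present $1,\dots,T$ with uniform labels $y$. Call $y$ successful if $y^{[i]}\in\mathcal B_i$ for some $i$. Let $\tau$ be the least such $s_i$, and let $\tau=T$ if there is none.

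This is a bounded stopping time. So the error accumulated by time $\tau$, minus $\tau/2$, is a random variable $Z$ of mean zero. We have $Z\le T/2$ always, and $y$ is unsuccessful with probability at most $N^{-2}$. Hence some successful $y$ has $Z\ge-1$. Take the corresponding $y^{[i]}$ as the target. ∎

## 5 A Lower Bound for Deterministic Learners

We now add higher levels to this gadget in order to double the lower bound.

**Theorem 9.** *For every large $N$, there is a gadget with all levels at least $N$ and the following properties. Every deterministic learner makes at least $F(d)-o(\sqrt d)$ errors on one of its classes, where $d$ is the level of that class. Every randomized learner makes at least $\frac12F(d)-o(\sqrt d)$ expected errors on one of its classes.*

Let $U$ be the set of $\pm1$ strings of length less than $T$. A *predictor* is a function $c:U\to\{\pm1\}$. Its score on a string $y$ of length at least $T$ is
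$$\mathrm{sc}_c(y)=\sum_{s=1}^Tc(y_{<s})\,y_s .$$

The first lemma writes a function of a sequence as the gain of a betting strategy, as in Cover (1965). The function is Hamming distance, whose martingale is familiar from the method of bounded differences (McDiarmid, 1989). We then split the bets into binary digits.

**Lemma 10** (Tests). *Let $T\ge2$, let $Y\subseteq\{\pm1\}^T$ have density at least $1-1/T$, and let $K=\lceil\log_2T\rceil$. There are predictors $c_1,\dots,c_K$ such that every $y\in\{\pm1\}^T$ with $\max_k\mathrm{sc}_{c_k}(y)\le g$ satisfies $\mathrm{dist}(y,Y)\le g+2$.*

*Proof.* Let $f(y)=\mathrm{dist}(y,Y)$. Under the uniform distribution, $\mathbb Ef\le1$. For $w\in U$, put
$$\beta(w)=\tfrac12\big(\mathbb E[f\mid y\text{ begins with }(w,+1)]-\mathbb E[f\mid y\text{ begins with }(w,-1)]\big).$$
Telescoping gives $f(y)=\mathbb Ef+\sum_s\beta(y_{<s})y_s$. Changing one coordinate changes $f$ by at most one, so $|\beta|\le1/2$.

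The sums $\sum_{k=1}^K\pm2^{-k}$ are exactly the odd multiples of $2^{-K}$ in $(-1,1)$. We can therefore choose signs $c_k(w)$ with $|\beta(w)-\sum_k2^{-k}c_k(w)|\le2^{-K}$. Then
$$f(y)\le1+\sum_k2^{-k}\mathrm{sc}_{c_k}(y)+T2^{-K}\le g+2 .\qquad∎$$

The second lemma turns a high score into a long realizable sequence.

**Lemma 11** (Amplifier). *Let $c$ be a predictor. Let $T=t_0<t_1<\dots<t_J$ be integers with nondecreasing differences and $t_J<2^J$, and let $P=\{T+1,\dots,t_J\}$. There are classes $\mathcal G_1\subseteq\dots\subseteq\mathcal G_J$ on $U\sqcup P$ such that:*

1. *For each $j$, some deterministic learner makes at most $1+(t_j-g)/2$ errors on $\mathcal G_j$, of which at most $T$ are on $U$. This learner also never errs on $P$ against any target, in the class or not, that equals $+1$ throughout $P$.*
2. *If $z\in\{\pm1\}^{t_J}$ has $\mathrm{sc}_c(z)\ge g+1$, then for some $j$ a member of $\mathcal G_j$ gives the labels $z_1,\dots,z_{t_j}$ to the first $t_j$ points of*
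$$z_{<1},\ z_{<2},\ \dots,\ z_{<T},\ T+1,\ \dots,\ t_J.\tag{3}$$

*Proof.* Extend $c$ by $+1$ on $P$, and let $I_j=\{t_{j-1}+1,\dots,t_j\}$. For a string $z$, define, as far as its length allows,
$$u_0=\mathrm{sc}_c(z),\qquad u_i=u_{i-1}+\sum_{s\in I_i}z_s .$$
For $i\ge1$, call $z\in\{\pm1\}^{t_i}$ *$i$-admissible* if
$$u_{i-1}\ge g\qquad\text{and}\qquad 2u_{i-1}-u_i\ge g .$$
Let $h_z$ label the first $t_i$ points of (3) by $z$, and agree with $c$ everywhere else. Let $\mathcal G_j$ consist of all $h_z$ with $z$ being $i$-admissible for some $i\le j$.

**Property 1.** The learner predicts repeated points from memory. On new points it follows $c$, with one exception: after its first error in $I_j$, it predicts $-1$ on new points of $I_j$. It never errs on $P$ if the target is $+1$ there. Each $h_z$ differs from $c$ on at most $T$ points of $U$, which bounds the errors on $U$.

Suppose $z$ is $j$-admissible. Outside $I_j$, there are at most $(t_{j-1}-u_{j-1})/2$ errors. Inside $I_j$, every error but the first occurs at a point labeled $+1$. The total is at most
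$$\frac{t_{j-1}-u_{j-1}}2+1+\frac{|I_j|+u_j-u_{j-1}}2\ \le\ 1+\frac{t_j-g}2 .$$

Suppose instead that $z$ is $i$-admissible with $i<j$. Then $h_z=+1$ on $I_j$, so the learner follows $c$ on all new points. Also $u_i\ge u_{i-1}-|I_i|\ge g-|I_{i+1}|$. The number of errors is at most
$$\frac{t_i-u_i}2\le\frac{t_{i+1}-g}2\le\frac{t_j-g}2 .$$

**Property 2.** Suppose no prefix of $z$ is admissible. Whenever $u_{j-1}\ge g$, we must then have $2u_{j-1}-u_j<g$, that is,
$$u_j-g>2(u_{j-1}-g).$$
Since $u_0-g\ge1$, induction gives $u_J-g\ge2^J$. This contradicts $u_J\le t_J<2^J$. ∎

It remains to fit the random chain and all $K$ amplifiers into one chain. We interleave the levels of the amplifiers, which keeps the top level within a polylogarithmic factor of $N$.

*Proof of Theorem 9.* Take the objects of Lemma 7, and apply Lemma 10 to $Y$. Put $J=2K$.

**Levels.** For $1\le q\le KJ$, choose
$$E_q\in\mathcal D\cap[10q^2N,\ 10q^2N+N].$$
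This is possible because these intervals lie below $O(NL^4)$, where the gaps of $\mathcal D$ are $o(N)$. Put $E_0=D_r$. Then
$$E_q-E_{q-1}\ge8N\ge T+1.\tag{4}$$

Identify $q$ with the pair $(k,j)\in[K]\times[J]$ through $q=(j-1)K+k$. Set
$$t_{k,0}=T,\qquad t_{k,j}=2E_q+g-4 .$$
For fixed $k$, the first difference $t_{k,1}-t_{k,0}$ lies in $(0,\,20k^2N+2N]$. For $j\ge2$, the difference $t_{k,j}-t_{k,j-1}$ is within $2N$ of $20NK(2q-K)$. So the differences are increasing. Also $t_{k,J}=O(NL^4)<T^2\le2^J$.

Lemma 11, applied to $c_k$, now gives classes $\mathcal G_{k,j}$ on $U\sqcup P_k$. The error bound for $\mathcal G_{k,j}$ is $1+(t_{k,j}-g)/2=E_q-1$.

**Classes.** The domain is $U\sqcup P_1\sqcup\dots\sqcup P_K$, with disjoint copies of the sets $P_k$. Extend each member of $\mathcal G_{k,j}$ by $+1$ on every $P_{k'}$ with $k'\ne k$.

Regard $h\in\mathcal B_i$ as the function that equals $h(|w|+1)$ at $w\in U$ and $+1$ on every $P_k$. This only duplicates points and adds constant points, so the dimension is unchanged.

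Put $\mathcal C_0=\mathcal B_r$ and $\mathcal C_q=\mathcal C_{q-1}\cup\mathcal G_{k,j}$. The gadget is
$$\mathcal B_1\subseteq\dots\subseteq\mathcal B_r\subseteq\mathcal C_1\subseteq\dots\subseteq\mathcal C_{KJ},$$
with levels $D_1,\dots,D_r,E_1,\dots,E_{KJ}$.

**Dimensions.** We prove $\mathrm{Ldim}(\mathcal C_q)\le E_q-1$ by induction. The case $q=0$ is part of Lemma 7.

For $q\ge1$, use the learner of Lemma 11 for $\mathcal G_{k,j}$ on $U\sqcup P_k$, and predict $+1$ elsewhere. After $T+1$ errors outside $P_k$, switch to a fresh SOA for $\mathcal C_{q-1}$.

A target in $\mathcal G_{k,j}$ never causes the switch, and costs at most $E_q-1$ errors. Any other target lies in $\mathcal C_{q-1}$, and comes from $\mathcal B_r$ or from an amplifier other than $k$. It therefore equals $+1$ on $P_k$, so all errors before the switch occur outside $P_k$. By (4), such a target costs at most $(T+1)+(E_{q-1}-1)\le E_q-1$ errors.

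**The adversary.** Fix a deterministic learner. For $s=1,\dots,T$, present the point $y_{<s}\in U$, and let $y_s$ be the opposite of the prediction. There are two cases.

*Case 1: every score $\mathrm{sc}_{c_k}(y)$ is at most $g$.* By Lemmas 10 and 7, $y^{[i]}\in\mathcal B_i$ for some $i$. This hypothesis realizes the first $s_i$ rounds, and every one of them is an error. We have $s_i\ge F(D_i)-o(\sqrt{D_i})$.

*Case 2: $\mathrm{sc}_{c_k}(y)\ge g+1$ for some $k$.* Continue through $P_k$ in order, again contradicting every prediction. By Lemma 11, for some $j$ a member of $\mathcal G_{k,j}\subseteq\mathcal C_q$ realizes the first $t_{k,j}$ rounds. Since $\sqrt{E_q\ln E_q}=O(\sqrt NL^{5/2})=o(g)$,
$$t_{k,j}=2E_q+g-4\ge F(E_q).$$

In both cases the learner is deterministic, so fixing the realizing hypothesis before the game reproduces the same errors.

For randomized learners, choose one string of each length in $U$. These points carry a copy of the gadget of Lemma 7, so Corollary 8 applies. ∎

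*Proof of Theorem 1, part 2.* Apply Lemma 4 to the gadgets of Theorem 9, one for each large $N$. For any learner, the gadget with parameter $N$ supplies an index $n$ with $d_n\ge N$ at which the required inequality holds. ∎

## 6 Polynomial Versus Geometric Growth

The factor two disappears when the hierarchy is sparse enough. The doubling argument of Lemma 11 gives the exact ratio for geometric hierarchies of base at least two.

**Proposition 12.** *Let $\lambda\ge2$ and $d_n=\lfloor\lambda^n\rfloor$. Every $(d_n)$-chain has a deterministic learner with*
$$M_A(\mathcal H_n)\le\frac{\lambda}{\lambda-1}\,d_n+O(n).$$
*For some $(d_n)$-chain, every deterministic learner satisfies*
$$\limsup_{n\to\infty}\frac{M_A(\mathcal H_n)}{d_n}\ge\frac\lambda{\lambda-1}.$$

The proof is in Appendix A.2. The optimal learner here refutes the levels one at a time, and discards its data whenever it moves up.

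## 7 Discussion

**Summary of Results.** For polynomially growing hierarchies, we determined the worst-case error bound of inductive inference up to $o(\sqrt d)$, with and without randomization. Lu's quadratic bound can be improved to $F(d)$ and, at this precision, no further. For $p\ge2$ the answer is $2d_n+2\sqrt{d_n\ln n}$, so nesting gives no advantage over weighted majority applied to unrelated classes.

**Philosophical Interpretations.** With description length, not knowing the complexity of the truth is nearly free. With the Littlestone dimension, it can double the number of errors of every deterministic method. This happens even though each richer level contains all simpler ones. Randomization removes the doubling, but an excess of order $\sqrt{d\ln d}$ remains.

**Future Directions.** Our second-order lower bound uses polynomially many levels at each scale. We do not know the second-order term when $d_n$ grows faster than every polynomial but slower than every exponential. Our hard chains are also built probabilistically. It would be useful to know the cost for familiar hierarchies, such as polynomial threshold functions on the Boolean cube ordered by degree.

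## A Omitted Proofs

### A.1 Proof of Proposition 6

We use the notation of Section 3. For $h\in\mathcal H=\bigcup_n\mathcal H_n$, let $B(h)=B_n$, where $n$ is the least kept index with $h\in\mathcal H_n$.

A *tree for* $\mathcal V\subseteq\mathcal H$ is a finite binary tree of the following form. Each internal node carries a point and has two outgoing edges, labeled $+1$ and $-1$. Each leaf carries a member of $\mathcal V$ that is consistent with its branch. Walk from the root using independent uniform labels. Let $\tau$ be the depth of the leaf reached and $h$ its hypothesis, and put $Z=(\tau-B(h))^+$.

**Step 1: a bound on every tree.** Along the walk, for each kept $n$, define the martingale
$$W_n(t)=w_n\prod_{s\le\min(t,\tau)}(1+\eta_nv_{n,s}y_s).$$
Let $\sigma_k=\lfloor2^k/k^2\rfloor$ and $\pi_k=\Pr(\tau\ge\sigma_k)$.

Suppose $Z>0$, and let the index $n$ defining $B(h)$ have scale $k$. Then $\tau>B_n\ge2^k\ge\sigma_k$. By (2) and $\ln x\le x$,
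$$Z\le\frac{W_n(\tau)}{\ln(1+\eta_n)}=O\big(\sqrt{2^k/k}\big)\,W_n(\tau).$$
Consequently
$$\mathbb EZ\le O(1)\sum_{k\ge k_0}\sqrt{2^k/k}\ \sum_{n\text{ kept, of scale }k}\mathbb E\big[W_n(\tau)\mathbf 1_{\{\tau\ge\sigma_k\}}\big].\tag{5}$$

The event $\{\tau\ge\sigma_k\}$ is determined by time $\sigma_k$. By the martingale property, we may replace $W_n(\tau)$ by $W_n(\sigma_k)$ in (5).

For a uniform sign $\xi$, we have $\mathbb E(1+\eta_n\xi)^k\le\cosh(k\eta_n)\le e^{k^2\eta_n^2/2}$. Since $\eta_n^2\le k2^{-k}$,
$$\big(\mathbb E\,W_n(\sigma_k)^k\big)^{1/k}\le w_n\,e^{k\eta_n^2\sigma_k/2}\le2w_n .$$
By Hölder's inequality, each expectation in (5) is at most $2w_n\pi_k^{1-1/k}$. Considering the cases $\pi_k\ge4^{-k}$ and $\pi_k<4^{-k}$ gives $\pi_k^{1-1/k}\le4\pi_k+4^{1-k}$. The weights of scale $k$ sum to at most $k^{-2}$, so
$$\mathbb EZ\le O(1)+O(1)\,\mathbb E\sum_{k\ge k_0:\ \sigma_k\le\tau}2^{k/2}k^{-5/2}.$$

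The summands grow geometrically, and the $k$-th is $O(\sqrt{\sigma_k}/\ln(\sigma_k+8))$. Hence
$$\mathbb EZ\le\mathbb E\psi(\tau)+O(1),\qquad\text{where }\ \psi(t)=\frac{C_1\sqrt t}{\ln(t+8)}$$
for a constant $C_1$. The function $\psi$ is increasing, and $\tau\le2\max\{B(h),Z\}$. Therefore
$$\psi(\tau)\le\psi(2B(h))+\psi(2Z)\le\psi(2B(h))+Z/2+O(1).$$
The tree is finite, so we may rearrange to get $\mathbb EZ\le2\,\mathbb E\psi(2B(h))+2C_2$, with $C_2$ depending only on $p$. Define
$$m(h)=B(h)/2+\psi(2B(h))+C_2 .$$
Then $\mathbb E[\tau/2-m(h)]\le0$ on every tree.

**Step 2: a learner.** For nonempty $\mathcal V\subseteq\mathcal H$, let $V(\mathcal V)$ be the supremum of $\mathbb E[\tau/2-m(h)]$ over trees for $\mathcal V$. By Step 1 and the one-leaf trees,
$$-m(h)\le V(\mathcal V)\le0\qquad\text{for all }h\in\mathcal V.$$

The learner maintains the set $\mathcal V$ of hypotheses consistent with the history. If they all agree on the current point, it predicts their label.

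Otherwise, let $\mathcal V_+$ and $\mathcal V_-$ be the parts with labels $+1$ and $-1$, and put $\delta_\pm=V(\mathcal V)-V(\mathcal V_\pm)\ge0$. Joining two trees under the current point gives
$$V(\mathcal V)\ge\tfrac12\big(1+V(\mathcal V_+)+V(\mathcal V_-)\big),$$
so $\delta_++\delta_-\ge1$. There is thus a prediction $\hat y\in[-1,1]$ with $(1-\hat y)/2\le\delta_+$ and $(1+\hat y)/2\le\delta_-$.

With this prediction, the error in each round is at most the decrease in $V$. The total error on a target $h$ is therefore at most $m(h)$. By (1) and rounding upward, this is at most $\frac12F(d_n)+o(\sqrt{d_n})$ on $\mathcal H_n$. ∎

### A.2 Proof of Proposition 12

**Upper bound.** For $i=1,2,\dots$, run a fresh SOA for $\mathcal H_i$ until it has made $d_i+1$ errors. A target in $\mathcal H_n$ costs at most
$$\sum_{i\le n}(d_i+1)\le\frac\lambda{\lambda-1}d_n+O(n)$$
errors.

**Lower bound.** Fix $1<C<\lambda/(\lambda-1)$, and note that $C<\lambda$. For a large $n_0$, put $D_j=d_{n_0+j}$ and $t_j=\lfloor CD_j\rfloor$ for $j\ge1$, and put $t_0=0$. Then $t_{j-1}\le D_j-1$. Let $I_j=\{t_{j-1}+1,\dots,t_j\}$. We choose $J$ below.

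On the domain $[t_J]$, let $\mathcal G_j$ contain two kinds of functions:

- all functions that equal $+1$ beyond $t_{j-1}$;
- all functions that equal $+1$ beyond $t_j$ and lie within distance $D_j-2$ of the function that is $-1$ exactly on $I_j$.

These classes are nested. To learn $\mathcal G_j$, predict repeated points from memory and predict $+1$ on new points, switching to $-1$ on $I_j$ after the first error there. This makes at most $\max\{t_{j-1},D_j-1\}=D_j-1$ errors. So the classes form a gadget with levels $D_j$.

Present $1,\dots,t_J$ and contradict every prediction. Let $e_j$ be the number of labels $-1$ among the first $t_j$. Suppose that for no $j$ are the first $t_j$ labels realized in $\mathcal G_j$. Then, for every $j$,
$$e_{j-1}+|I_j|-(e_j-e_{j-1})\ge D_j-1,$$
that is, $e_j\le2e_{j-1}+|I_j|-D_j+1$. Since $e_0=0$, this gives
$$0\le2^{-J}e_J\le\sum_{j=1}^J2^{-j}\big(|I_j|-D_j+1\big).$$

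For $j\ge2$,
$$|I_j|-D_j=-\big(1-C(1-1/\lambda)\big)\lambda^{n_0+j}+O(1).$$
The coefficient in parentheses is positive and $\lambda\ge2$, so the sum tends to $-\infty$. Choose $J$ so that it is negative, which gives a contradiction. Every deterministic learner therefore makes at least $\lfloor CD_j\rfloor$ errors on some $\mathcal G_j$.

Finally, apply Lemma 4 to a sequence of these gadgets with $C\uparrow\lambda/(\lambda-1)$ and $n_0\to\infty$. ∎
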